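# Optimal Cache Budgets for One Attention Head under Inexact Lookahead

Claude

*Autonomous unpublished manuscript*

## Abstract

Lookahead methods for key-value (KV) cache dropping use predicted future queries to decide which entries to keep. Galim et al. (2026) justify this by showing that a lookahead error of scaled size $r$ moves the importance scores of a head by at most $r$. We determine how much cache such an error costs. We consider one head with keys in the unit ball of $\mathbb R^d$ and worst-case query errors of norm at most $r$. The goal is to retain as much attention mass as an oracle that knows the true queries and keeps $m$ entries.

For one query and $r\le d$, the least budget at which a randomized rule does this in expectation is **exactly $\lceil\Gamma m\rceil$**. Here $\Gamma$ is the Gaussian capacity of the ball, which has a closed form between $e^{r-r^2/(2d)}$ and $e^r$. The best rule that sees only attention scores, as SpecKV does, needs **exactly $\lceil e^{2r}m\rceil$**. For scores averaged over arbitrarily many queries, with $r\le d-2$ and budget $C\le e^{2r}m/12$, the optimal worst-case shortfall is $\Theta(\min\{1,\Gamma m/C\})$. In that range, every attention-only rule can fall short by more than half of the total mass.

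## 1 Introduction

The KV cache of a Transformer grows with the prompt, and long-context systems often discard most of it after prefill. The entries worth keeping are those that future queries will attend to. Since these queries do not yet exist, lookahead methods predict them. LAQ++ (Wang et al., 2025) uses a cheap approximation of the target model, and SpecKV (Galim et al., 2026) uses a small draft model. Both rank entries by the attention that the predicted queries pay to them.

Theorem 1 of Galim et al. supports this design. If each predicted embedding is within $\epsilon$ of the true one, the true and predicted importance vectors satisfy $\|s-\hat s\|_2\le r$, where $r=\epsilon\|W_qW_k^T\|_2$. For small $r$ this can be improved only by a constant: two keys $\pm1$ with queries $\pm r/2$ give $\|s-\hat s\|_2=\sqrt2\tanh(r/2)$. However, the bound says nothing once $r\ge\sqrt2$. It also leaves open how large the cache must be, and whether ranking by $\hat s$ is the right use of a prediction.

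We answer both questions under the hypotheses of that theorem. Our contributions are:

1. **The exact budget for one query.** For $r\le d$, matching an $m$-entry oracle in expectation takes exactly $\lceil\Gamma m\rceil$ entries. For larger $r$, our bounds match up to a shift of one in the dimension (Theorem 1).
2. **A lower bound for attention-only rules.** These need $\lceil e^{2r}m\rceil$ entries, so their inflation factor is at least the square of the optimal one (Theorem 2).
3. **Tight bounds for averaged scores.** The largest attention weights that the tokens can individually reach sum to at most $\Gamma$, which is sharp for $r\le d$ (Theorem 3). This determines the optimal shortfall up to constants when $r\le d-2$ and $C\le e^{2r}m/12$. For $d\ge3$, zero shortfall over arbitrarily many queries takes exactly $\lceil e^{4r}m\rceil$ entries (Theorem 4).
4. **A simple rule.** For one query, adding a key-diversity term to the lookahead logits matches the oracle deterministically with $\lceil e^rm+3r\rceil$ entries (Theorem 5).

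## 2 Related Work

**Table 1:** Worst-case performance against an oracle with $m$ entries. Regret is the shortfall in expected retained attention mass.

| Quantity | Range | Best attention-only rule | Best rule |
|---|---|---|---|
| Budget for zero regret, one query | $r\le d$ | $\lceil e^{2r}m\rceil$ | $\lceil\Gamma m\rceil$ |
| Regret at budget $C$, many queries | $r\le d-2$, $C\le e^{2r}m/12$ | above $1/2$ | $\Theta(\min\{1,\Gamma m/C\})$ |
| Budget for zero regret, many queries | $d\ge3$ | $\lceil e^{4r}m\rceil$ | $\lceil e^{4r}m\rceil$ |

**KV Cache Dropping.** H2O (Zhang et al., 2023), SnapKV (Li et al., 2024), LAQ++ and SpecKV select entries from attention scores. Other methods also inspect the keys. KeyDiff (Park et al., 2025) and R-KV (Cai et al., 2025) favor dissimilar keys. Expected Attention (Devoto et al., 2025) derives a score that is quadratic in the key from a Gaussian model of future queries. Our rule in Section 4.2 resembles these, and its contribution is the worst-case guarantee. Comparing an algorithm with an oracle that has a smaller cache goes back to Sleator and Tarjan (1985).

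**Attention Coresets.** Haris and Onak (2025) prove space lower bounds for approximating attention outputs. For queries of norm at most $\rho$, Liberty et al. (2026) obtain output error $\eta$ from $O(\sqrt d\,e^{\rho+o(\rho)}/\eta)$ entries, with a nearly matching lower bound; see also Cohen (2026). An exponent of $\rho$, as opposed to $2\rho$, is therefore already known for that problem. Our criterion is relative to an oracle, our query ball has an arbitrary center, and we find the exact constant.

**Sensitivities.** The largest weight that a token can receive is its sensitivity (Langberg and Schulman, 2010). The sum of these weights is the Shtarkov (1987) sum of the family of attention distributions. The closest work to Theorem 3 is Chen et al. (2026), who bound this sum in order to sample tokens under bounded key-query similarity. We know of no earlier determination of its extremal value.

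**Potential Theory.** Capacities and energy-minimizing configurations are classical (Fuglede, 1960). Reciprocal minimum energy is also studied as maximum diversity (Leinster and Meckes, 2016). Our key step combines these notions with the midpoint change of variables of Minty (1962).

## 3 Proposed Framework: Competing with the Oracle

Fix $r>0$ and positive integers $d,m,C$. Let $B$ be the closed unit ball of $\mathbb R^d$. An *instance* consists of any number $n$ of keys $k_j\in B$, lookahead queries $\hat q_1,\dots,\hat q_T$, and true queries satisfying $\|q_t-\hat q_t\|\le r$. Attention and importance are

$$
a_j(q)=\frac{e^{\langle q,k_j\rangle}}{\sum_i e^{\langle q,k_i\rangle}},
\qquad
s=\frac1T\sum_{t=1}^Ta(q_t),
\qquad
\hat s=\frac1T\sum_{t=1}^Ta(\hat q_t).
$$

A *rule* knows $r$ and $m$, sees the keys and lookahead queries, and returns a possibly random set $S$ of at most $C$ indices. Write $s(S)=\sum_{j\in S}s_j$ and $\operatorname{top}_m(s)=\max_{|A|\le m}s(A)$. The *regret* of the rule is

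$$
\operatorname{top}_m(s)-\mathbb E\,s(S).
$$

The true queries are fixed before the rule draws its randomness. A rule *matches the oracle* on a class of instances if its regret is never positive there. It is *attention-only* if it sees the instance only through the logits $\langle\hat q_t,k_j\rangle$. This class allows mean or max aggregation, pooling and a retained window.

This is the setting of Theorem 1 of Galim et al., with $T=n_{\rm out}$ and head dimension $d$. There, embeddings lie in $\mathbb R^D$ and prompt embeddings satisfy $\|x_j\|\le\sqrt D$. Let $W_qW_k^T=U\Sigma V^T$ have nonzero singular values $\sigma_1\ge\dots\ge\sigma_d$. Setting

$$
k_j=(\Sigma/\sigma_1)^{1/2}V^Tx_j/\sqrt D,
\qquad
q_t=(\sigma_1\Sigma)^{1/2}U^Tx_t^{(o)}
\tag{1}
$$

gives an instance with $r=\epsilon\sigma_1$.

Conversely, every instance arises in their setting with $D=2d$. Take $x_j=\sqrt D(k_j,0)$ and $x_t^{(o)}=(0,q_t/\sigma_1)$, and let $W_qW_k^T$ pair the second block with the first, with weight $\sigma_1$. The queries of the prompt tokens are then zero. Our attention-only lower bound therefore also covers rules that use prompt attention, as SpecKV does.

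Our answers involve the kernel $G(z,z')=e^{-r\|z-z'\|^2/2}$. For a compact set $\Omega$, define its *Gaussian capacity* by

$$
\Gamma(\Omega)^{-1}=\min_p I(p),
\qquad
I(p)=\iint G\,dp\,dp,
\tag{2}
$$

where $p$ ranges over probability measures on $\Omega$. Write $\Gamma=\Gamma_d=\Gamma(B)\ge1$. Let $\psi_d(x)=\mathbb E\,e^{xz_1}$ for $z$ uniform on the unit sphere of $\mathbb R^d$.

**Proposition 1.** *We always have $\Gamma\le e^r$. If $r\le d$, the uniform measure on the sphere minimizes (2) over $B$, and*

$$
\Gamma=\frac{e^r}{\psi_d(r)}\ge e^{r-r^2/(2d)}.
$$

*If $r\le d-2$, then $\Gamma_d\le2\Gamma_{d-2}$. If $r\ge d$, then $(2r/(\pi d))^{d/2}\le\Gamma\le(2er/d)^{d/2}$.*

### 3.1 Limits for a Single Lookahead Query

Let $C^*$ be the least budget at which some rule matches the oracle on all instances with $T=1$.

**Theorem 1.** *If $r\le d$, then*

$$
C^*=\lceil\Gamma m\rceil,
$$

*and every rule with $C<\Gamma m$ has regret at least $\bigl(1-\sqrt{C/(\Gamma m)}\bigr)^2$ on some instance with $T=1$. For every $r$, we have $C^*\le\lceil\Gamma_dm\rceil$, and $C^*\ge\lceil\Gamma_{d-1}m\rceil$ if $d\ge2$.*

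The lower bound limits every way of using the lookahead, regardless of its running time (see Appendix B.2 for the proof). Attention scores alone do not reach this limit.

**Theorem 2.** *For every $d$, $r$ and $T$, an attention-only rule with $C<e^{2r}m$ has regret at least $\bigl(1-\sqrt{C/(e^{2r}m)}\bigr)^2$ on some instance. For $T=1$, keeping the $C$ largest entries of $\hat s$ matches the oracle when $C\ge e^{2r}m$.*

The proof is in Appendix B.3. For example, at $d=128$ and $r=2$ the optimal inflation factor is about $7.3$, against $54.6$ for attention-only rules. In fixed dimension, the optimal factor is polynomial in $r$, while the attention-only factor remains exponential.

The reason for the gap is geometric. A score-based rule may retain keys that all point the same way. One error can then lower every retained logit by $r$ and raise a dropped logit by $r$. A rule that sees the keys can spread its selection to prevent this.

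### 3.2 Limits for Averaged Importance Scores

For general $T$, define the *ceiling* of token $j$ as the largest importance consistent with the lookahead:

$$
\bar s_j=\frac1T\sum_{t=1}^T\max_{u\in B}a_j(\hat q_t+ru).
$$

Comparing each ceiling with $\hat s_j$ gives $\sum_j\bar s_j\le e^{2r}$. The sharp bound is again the capacity.

**Theorem 3.** *Every instance satisfies $\sum_j\bar s_j\le\Gamma$. If $r\le d$, then for every $n$ there are $n$ keys and a single lookahead query with $\bar s_j\ge\Gamma/(\Gamma+n-1)$ for all $j$. In particular, the supremum of $\sum_j\bar s_j$ then equals $\Gamma$.*

**Theorem 4.** *Consider all instances, with $T$ unrestricted.*

*(a) Keeping the $C$ largest ceilings drops no token of importance above $\Gamma/(C+1)$. It has regret at most $\min\{1,\Gamma m/(C+1)\}$.*

*(b) If $r\le d-2$ and $C\le e^{2r}m/12$, every rule has regret at least $\frac1{250}\min\{1,\Gamma m/C\}$ on some instance.*

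*(c) If $d\ge3$, the least budget at which some rule matches the oracle is $\lceil e^{4r}m\rceil$. Keeping the largest entries of $\hat s$ attains it.*

The proofs are in Appendices B.4 and B.5. Throughout the range of part (b), Theorem 2 gives attention-only rules a worst-case regret of at least $(1-1/\sqrt{12})^2>1/2$. Part (c) identifies the sense in which ranking by $\hat s$ is optimal: it cannot be beaten when the number of queries is unbounded and no shortfall is tolerated.

## 4 Key-Aware Dropping Methods

All three rules keep every entry if $n\le C$.

### 4.1 HedgeKV: Attaining the Exact Budget

For $T=1$, put $w_j(u)=e^{\langle\hat q+ru,k_j\rangle}$. HedgeKV solves

$$
\begin{aligned}
\text{minimize}\quad&\sum_j(y_j+1-\pi_j)\\
\text{subject to}\quad&0\le y_j\le\pi_j\le1&&\text{for all }j,\\
&\sum_jy_jw_j(u)\ge m\,\pi_iw_i(u)&&\text{for all }i\text{ and }u\in B.
\end{aligned}
\tag{3}
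$$

It keeps token $j$ with probability $x_j=y_j+1-\pi_j$. The program is linear in $(y,\pi)$. After division by $w_i(u)$, finding a violated constraint for token $i$ is a convex minimization over $B$. Appendix B.2 shows that the optimal value is at most $\Gamma m$.

When $m$ is large, removing the randomness costs little.

**Corollary 1.** *Let $T=1$, $0<\gamma\le1/2$ and $m\ge3\gamma^{-2}d\ln(3+4r/\gamma)$. Some deterministic rule matches the oracle with at most $e^{4\gamma}\Gamma m$ entries.*

### 4.2 SpreadKV: Lookahead Logits Plus Key Diversity

A simpler rule is nearly optimal when $r^2\ll d$. Let $\bar k$ be the mean of the currently retained keys, and give token $j$ the score

$$
g_j=\langle\hat q,k_j\rangle+\frac r2\|k_j-\bar k\|^2.
\tag{4}
$$

SpreadKV starts from the $C$ largest lookahead logits. It swaps the best dropped token for the worst retained token as long as the first score exceeds the second by more than $3r/C$. This is local search of the kind used in max-sum diversification (Borodin et al., 2012).

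**Theorem 5.** *For $T=1$, SpreadKV stops after at most $C^2/2$ swaps, each taking $O(nd)$ arithmetic operations. It matches the oracle whenever $C\ge e^rm+3r$.*

### 4.3 CeilKV: Ranking by Ceilings

CeilKV is the rule of Theorem 4(a). It keeps the usual ranking step and replaces $\hat s$ by $\bar s$. Each maximum in the definition of $\bar s$ is a convex problem, because $\log a_j$ is concave.

HedgeKV and CeilKV can also use the whole spectrum of the head. Under (1), both the keys and the scaled errors $(q_t-\hat q_t)/r$ lie in the ellipsoid $\Omega=(\Sigma/\sigma_1)^{1/2}B$.

**Corollary 2.** *For instances given by (1), run HedgeKV and CeilKV with $\Omega$ in place of $B$. The upper bounds of Theorems 1 and 4(a) then hold with $\Gamma$ replaced by*

$$
\Gamma(\Omega)\le\inf_{\tau>0}\ e^\tau\prod_{i:\,\epsilon\sigma_i>\tau}\sqrt{\epsilon\sigma_i/\tau}.
\tag{5}
$$

A fixed number of large singular values thus has only polynomial cost.

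## 5 Discussion

Under the hypothesis used to justify SpecKV, the cost of an inexact lookahead is governed by the Gaussian capacity of the ball. For $r\le d$, this number is both the exact inflation factor for one query and the extremal sum of ceilings for any number of queries. Because $\Gamma\le e^r$, a rule that reads the keys tolerates, for one query, at least twice the error that an attention-only rule tolerates at the same budget.

**Limitations and Future Work.** The results concern one head with fixed keys, a known error radius and worst-case errors. They measure retained attention mass, and we make no claim about downstream accuracy. We ran no experiments. The prompt length is unrestricted in the lower bounds, and for large $r$ the budgets may exceed the length of a real prompt. Three exact values remain open: the budget for $r>d$, the deterministic budget for small $m$, and the zero-regret budget for a fixed $T\ge2$.

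## References

- A. Borodin, H. C. Lee, Y. Ye. Max-sum diversification, monotone submodular functions and dynamic updates. *PODS*, 2012.
- Z. Cai et al. R-KV: Redundancy-aware KV cache compression for reasoning models. 2025.
- J. Y. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova, B. Prokhorov. Attention under bounded key-query similarity: Space complexity and Transformer anisotropy. arXiv:2610.35020, 2026.
- M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.
- O. I. Cohen. Query-oblivious coresets for softmax attention: Improved bounds and efficient constructions. arXiv:2609.06327, 2026.
- A. Devoto, M. Jeblick, S. Jégou. Expected Attention: KV cache compression by estimating attention from future queries distribution. 2025.
- B. Fuglede. On the theory of potentials in locally compact spaces. *Acta Mathematica*, 1960.
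- K. Galim, E. Ewer, W. Kang, M. Lee, H. I. Koo, K. Lee. Draft-based approximate inference for LLMs. *ICLR*, 2026. arXiv:2506.08373.
- T. Haris, K. Onak. Compression barriers in autoregressive Transformers. arXiv:2502.15955, 2025.
- M. Langberg, L. J. Schulman. Universal ε-approximators for integrals. *SODA*, 2010.
- T. Leinster, M. W. Meckes. Maximizing diversity in biology and beyond. *Entropy*, 2016.
- Y. Li et al. SnapKV: LLM knows what you are looking for before generation. *NeurIPS*, 2024.
- E. Liberty, A. Andoni, E. Kleiner. Nearly optimal attention coresets. 2026.
- W. G. Madow. On the theory of systematic sampling, II. *Annals of Mathematical Statistics*, 1949.
- G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 1962.
- J. Park et al. KeyDiff: Key similarity-based KV cache eviction for long-context LLM inference in resource-constrained environments. 2025.
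- Y. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 1987.
- D. D. Sleator, R. E. Tarjan. Amortized efficiency of list update and paging rules. *Communications of the ACM*, 1985.
- Y. Wang et al. Lookahead Q-Cache: Achieving more consistent KV cache eviction via pseudo query. *EMNLP*, 2025.
- Z. Zhang et al. H2O: Heavy-hitter oracle for efficient generative inference of large language models. *NeurIPS*, 2023.

## Appendix A: Algorithm Pseudocode

**Algorithm 1: HedgeKV**

1. Solve (3) and set $x_j=y_j+1-\pi_j\in[0,1]$.
2. Place half-open intervals of lengths $x_1,\dots,x_n$ end to end, starting at $0$.
3. Draw $\xi$ uniformly from $[0,1)$. Keep token $j$ if its interval meets $\xi+\mathbb Z$.

Steps 2 and 3 are systematic sampling (Madow, 1949). They keep token $j$ with probability $x_j$ and always keep at most $\lceil\sum_jx_j\rceil$ tokens.

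**Algorithm 2: SpreadKV**

1. Let $S$ index the $C$ largest values of $\langle\hat q,k_j\rangle$.
2. Compute the mean $\bar k$ of the keys in $S$, and the scores (4).
3. Choose $i\notin S$ with the largest score and $j\in S$ with the smallest.
4. If $g_i>g_j+3r/C$, replace $j$ by $i$ and return to step 2. Otherwise output $S$.

## Appendix B: Mathematical Proofs

Throughout, $\lambda=C/m$.

**Lemma 1.** *Let $w\ge0$ satisfy $w_j\le1$ for $j\notin S$, and suppose $\sum_{j\in S}\min(w_j,1)\ge m$. Then $w(S)\ge\operatorname{top}_m(w)$.*

*Proof.* For $|A|\le m$,

$$
w(S)=\sum_{j\in S}\min(w_j,1)+\sum_{j=1}^n(w_j-1)_+\ge|A|+\sum_{j\in A}(w_j-1)_+\ge w(A).\qquad\square
$$

**Lemma 2.** *Let $\Omega$ be compact and convex, and let $k_i,u_i\in\Omega$ for $1\le i\le n$. Let $v_j(u)=c_je^{r\langle u,k_j\rangle}$ with $c_j>0$. For every vector $x\ge0$,*

$$
\sum_{i,j}x_ix_j\frac{v_j(u_i)}{v_i(u_i)}\ge\frac{(\sum_ix_i)^2}{\Gamma(\Omega)}.
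$$

*Proof.* Put $z_i=(u_i+k_i)/2\in\Omega$ and $R_{ij}=v_j(u_i)/v_i(u_i)$. The constants $c_j$ cancel in $R_{ij}R_{ji}$. Since $\langle a,b\rangle\le\|(a+b)/2\|^2$,

$$
R_{ij}R_{ji}=e^{-r\langle u_i-u_j,\,k_i-k_j\rangle}\ge e^{-r\|z_i-z_j\|^2}=G(z_i,z_j)^2.
$$

Hence $(R_{ij}+R_{ji})/2\ge G(z_i,z_j)$, and the sum is at least $\sum_{i,j}x_ix_jG(z_i,z_j)$. If $x\ne0$, apply (2) to the probability measure proportional to $\sum_ix_i\delta_{z_i}$. $\square$

Write $P_p(z)=\int G(z,z')\,dp(z')$ for the potential of a measure $p$. The minimum in (2) exists by weak compactness. The next lemma is the classical argument for Fekete points.

**Lemma 3.** *Let $p$ minimize (2) over $B$. For every $N\ge1$ there are points $z_1,\dots,z_N\in\operatorname{supp}p$, possibly repeated, such that*

$$
\sum_{j=1}^NG(z_i,z_j)\le1+\frac{N-1}{\Gamma}\qquad\text{for all }i.
$$

*Proof.* Differentiating $I((1-\tau)p+\tau\delta_z)$ at $\tau=0$ gives $P_p(z)\ge1/\Gamma$ for $z\in B$. Since $\int P_p\,dp=1/\Gamma$ and $P_p$ is continuous, $P_p=1/\Gamma$ on $\operatorname{supp}p$.

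Choose the points to minimize $\sum_{i\ne j}G(z_i,z_j)$ over $(\operatorname{supp}p)^N$. Each $z_i$ then minimizes $z\mapsto\sum_{j\ne i}G(z,z_j)$ on the support. This minimum is at most the average under $p$, which is $\sum_{j\ne i}P_p(z_j)=(N-1)/\Gamma$. $\square$

**Lemma 4.** *If $0<\lambda<h$, there is an integer $N\ge1$ with*

$$
\frac h{h+N-1}-\frac\lambda N\ge\bigl(1-\sqrt{\lambda/h}\bigr)^2.
$$

*Proof.* Put $\theta=\sqrt{\lambda/h}$ and $N=\lceil h\theta/(1-\theta)\rceil$. The first fraction is at least $1-\theta$, and the second is at most $\theta(1-\theta)$. $\square$

### B.1 Proof of Proposition 1 and Inequality (5)

The kernel $G$ is positive definite. For any probability measures $p$ and $\nu$ on $\mathbb R^d$, Cauchy–Schwarz therefore gives

$$
I(p)\,I(\nu)\ge\Bigl(\int P_\nu\,dp\Bigr)^2.
\tag{6}
$$

**Ellipsoids.** Let $0<r_i\le r$ and $\Omega=\{z:\sum_i(r/r_i)z_i^2\le1\}$. Fix $\tau>0$ and put $b_i=\max(1,r_i/\tau)$. Let $\nu$ be the centered product Gaussian with variances $(b_i-1)/r$, where variance zero means a point mass. For $z\in\Omega$, Gaussian integration gives

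$$
P_\nu(z)=\prod_ib_i^{-1/2}e^{-rz_i^2/(2b_i)}\ge e^{-\tau/2}\prod_ib_i^{-1/2},
\qquad
I(\nu)=\prod_i(2b_i-1)^{-1/2}\le\prod_ib_i^{-1/2}.
$$

By (6), $\Gamma(\Omega)\le e^\tau\prod_ib_i^{1/2}$. Taking $r_i=\epsilon\sigma_i$ proves (5).

For the ball, take all $r_i=r$. The choice $\tau=r$ gives $\Gamma\le e^r$. When $r\ge d$, the choice $\tau=d/2$ gives $\Gamma\le(2er/d)^{d/2}$. The ball contains a cube of volume $(4/d)^{d/2}$, whose uniform measure has energy at most $(2\pi/r)^{d/2}(d/4)^{d/2}$. Thus $\Gamma\ge(2r/(\pi d))^{d/2}$.

**The closed form.** The moments of the sphere give

$$
\psi_d(x)=\sum_{\ell\ge0}\frac{x^{2\ell}}{2^\ell\,\ell!\,d(d+2)\cdots(d+2\ell-2)}.
$$

Comparing coefficients, we have for $x\ge0$

$$
\psi_d'=\frac xd\,\psi_{d+2}\le\frac xd\,\psi_d,
\qquad
\psi_d=\psi_{d+2}+\frac xd\,\psi_{d+2}'.
\tag{7}
$$

Now let $\nu$ be uniform on the sphere. At a point of norm $\rho$, its potential is $e^{-r(1+\rho^2)/2}\psi_d(r\rho)$. By (7), the logarithmic derivative in $\rho$ is at most $-r\rho+r^2\rho/d$, which is nonpositive when $r\le d$. In that case

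$$
P_\nu\ge e^{-r}\psi_d(r)=I(\nu)\quad\text{on }B,
$$

and (6) shows that $\nu$ is a minimizer. Hence $\Gamma=e^r/\psi_d(r)$. Integrating the first relation in (7) gives $\psi_d(r)\le e^{r^2/(2d)}$.

Finally, if $r\le d-2$, then (7) gives

$$
\psi_{d-2}(r)\le\Bigl(1+\frac{r^2}{d(d-2)}\Bigr)\psi_d(r)\le2\psi_d(r).
$$

The closed form holds in both dimensions, so $\Gamma_d\le2\Gamma_{d-2}$. $\square$

### B.2 Proof of Theorem 1

**Every feasible point of (3) matches the oracle.** Write the true query as $\hat q+ru$. For $|A|\le m$,

$$
\sum_jx_jw_j(u)=\sum_jy_jw_j(u)+\sum_j(1-\pi_j)w_j(u)
\ge\sum_{i\in A}\pi_iw_i(u)+\sum_{i\in A}(1-\pi_i)w_i(u).
$$

Dividing by $\sum_jw_j(u)$ gives $\mathbb E\,s(S)\ge s(A)$. The feasible set is compact, so it remains to find a feasible point of value at most $\Gamma m$.

**A feasible point of small value.** We discount the weights of tokens that are kept with certainty. A related device is used to cap leverage scores by Cohen et al. (2015).

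Let $w_{\min}>0$ and $w_{\max}$ be the extreme values of $w_j(u)$ over all $j$ and $u\in B$. Set $M=1+w_{\max}/w_{\min}$. For $\tau\in[0,M]^n$, define

$$
x_j=\min(\tau_j,1),\qquad
\pi_j=\frac1{\max(\tau_j,1)},\qquad
v_j=\pi_jw_j,\qquad
F_i(\tau)=\min_{u\in B}\frac{\sum_jx_jv_j(u)}{v_i(u)}.
$$

Note that $\pi_j<1$ implies $x_j=1$. Each $F_i$ is continuous. By Brouwer's theorem, the map that replaces each $\tau_i$ by $\tau_i+m-F_i(\tau)$, clipped to $[0,M]$, has a fixed point. At this point,

$$
\tau_i>0\ \Longrightarrow\ F_i\le m,
\qquad
\tau_i<M\ \Longrightarrow\ F_i\ge m.
\tag{8}
$$

Let $u_i$ attain the minimum defining $F_i$. The first implication and Lemma 2 give

$$
m\sum_ix_i\ge\sum_ix_iF_i=\sum_{i,j}x_ix_j\frac{v_j(u_i)}{v_i(u_i)}\ge\frac{(\sum_ix_i)^2}{\Gamma}.
$$

Thus $\sum_ix_i\le\Gamma m$.

If all $x_i=1$, then $n\le\Gamma m$, and $(y,\pi)=(0,0)$ is a feasible point of (3) with value $n$.

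Otherwise some $\ell$ has $\tau_\ell<1$. Then $\pi_\ell=1$ and $F_\ell\ge m$, so $\sum_jx_jv_j(u)\ge mw_{\min}$ for every $u\in B$. Any $i$ with $\tau_i=M$ therefore has $F_i\ge mw_{\min}M/w_{\max}\ge m$. Together with (8), this gives $F_i\ge m$ for all $i$, that is,

$$
\sum_jx_jv_j(u)\ge m\max_iv_i(u)\qquad\text{for all }u\in B.
\tag{9}
$$

Hence $y_j=x_j\pi_j$ is feasible for (3). For each $j$, either $x_j=1$ or $\pi_j=1$, so $y_j+1-\pi_j=x_j$. The value is at most $\Gamma m$, and Algorithm 1 proves $C^*\le\lceil\Gamma m\rceil$.

**Lower bound for $r\le d$.** Suppose $\lambda<\Gamma$, and take $N$ from Lemma 4 with $h=\Gamma$. By Proposition 1 and Lemma 3, there are unit vectors $z_1,\dots,z_N$ with

$$
Z_i:=\sum_jG(z_i,z_j)\le Z:=1+(N-1)/\Gamma.
$$

Use $m$ copies of each $z_j$ as keys, and set $\hat q=0$. For unit vectors, $e^{r\langle z_i,z_j\rangle}=e^rG(z_i,z_j)$. Under the true query $rz_i$, each copy of $z_j$ therefore has importance $G(z_i,z_j)/(mZ_i)$.

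Let $X_j$ be the expected number of copies of $z_j$ that the rule keeps. These numbers do not depend on $i$ and sum to at most $C$. Averaging over $i$ shows that some $i$ satisfies $\sum_jX_jG(z_i,z_j)\le CZ/N$. The oracle can keep the $m$ copies of this $z_i$, so the regret is at least

$$
\frac{m-CZ/N}{mZ_i}
=\frac Z{Z_i}\Bigl(\frac1Z-\frac\lambda N\Bigr)
\ge\bigl(1-\sqrt{\lambda/\Gamma}\bigr)^2>0.
$$

**Lower bound for general $r$.** Suppose $\lambda<\Gamma_{d-1}$. Choose $N$ and the points $z_j$ by Lemmas 4 and 3 in dimension $d-1$. The points may now lie inside the ball. For $0<\alpha<1$, use $m$ copies of each key

$$
\bigl(\sqrt{1-\alpha^2}\,z_j,\ -\alpha\|z_j\|^2/2\bigr)\in B,
$$

with $\hat q=(0,r/\alpha)$ and possible true queries $\hat q+r(z_i,0)$. As $\alpha\to0$, the true logits tend to

$$
r\langle z_i,z_j\rangle-r\|z_j\|^2/2=\ln G(z_i,z_j)+r\|z_i\|^2/2.
$$

The importances therefore tend to $G(z_i,z_j)/(mZ_i)$. The preceding calculation holds for every choice of the $X_j$. For small $\alpha$, every rule thus has positive regret on one of these instances. $\square$

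### B.3 Proof of Theorem 2

Suppose $\lambda<e^{2r}$, and take $N$ from Lemma 4 with $h=e^{2r}$. Fix a unit vector $\mathbf e$ and let $n=Nm$. For an $m$-element set $A$, give its tokens the key $\mathbf e$ and all other tokens the key $-\mathbf e$. Set every $\hat q_t=0$ and every $q_t=r\mathbf e$.

All lookahead logits are zero, so the distribution of $S$ does not depend on $A$. For uniformly random $A$, each token has expected importance $1/n$. Hence some $A$ gives $\mathbb E\,s(S)\le C/n=\lambda/N$. The oracle retains $e^{2r}/(e^{2r}+N-1)$, and Lemma 4 gives the stated regret.

For the upper bound, assume $T=1$ and $n>C$. Scale the weights $e^{\langle\hat q,k_j\rangle}$ so that the $C$th largest is $e^{-r}$. Passing to the true query multiplies each weight by a factor in $[e^{-r},e^r]$. Dropped weights are then at most $1$, and retained weights are at least $e^{-2r}$. Lemma 1 applies when $Ce^{-2r}\ge m$. $\square$

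### B.4 Proof of Theorem 3

By averaging over the queries, it suffices to treat $T=1$. Let $u_i$ attain the ceiling of token $i$, so that

$$
\bar s_i=\frac{w_i(u_i)}{\sum_jw_j(u_i)}.
$$

Apply Lemma 2 with $x_j=\bar s_j$ and $v_j=w_j/\bar s_j$. For each $i$,

$$
\sum_jx_j\frac{v_j(u_i)}{v_i(u_i)}=\bar s_i\,\frac{\sum_jw_j(u_i)}{w_i(u_i)}=1.
$$

The lemma therefore gives $\sum_i\bar s_i\ge(\sum_i\bar s_i)^2/\Gamma$, which is the upper bound.

For $r\le d$, take as keys $n$ unit vectors from Lemma 3, and set $\hat q=0$. Then

$$
\bar s_i\ge a_i(rz_i)=\frac1{\sum_jG(z_i,z_j)}\ge\frac{\Gamma}{\Gamma+n-1}.
$$

Summing over $i$ and letting $n\to\infty$ gives the supremum. $\square$

### B.5 Proof of Theorem 4

**Part (a).** A dropped token $j$ has a ceiling no larger than those of the $C$ retained tokens. Theorem 3 gives $s_j\le\bar s_j\le\Gamma/(C+1)$. For $|A|\le m$, we then have $s(A)-s(S)\le s(A\setminus S)\le\Gamma m/(C+1)$. Regret is also always at most $1$.

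**A construction for parts (b) and (c).** Fix $T\ge1$, $W>0$, and unit vectors $\mathbf e,z_1,\dots,z_N\in\mathbb R^{d-2}$. Choose distinct unit vectors $f_1,\dots,f_T\in\mathbb R^2$. For $0<\alpha<1$ and $\beta>0$, define the following instance.

- Group $t$ contains $m$ copies of the key $(\sqrt{1-\alpha^2}\,z_i,\alpha f_t)$ for each $i$.
- There are $\lceil We^\beta\rceil$ background tokens with key $(-\mathbf e,0)$.
- The queries are $\hat q_t=(0,\beta f_t/\alpha)$ and $q_t=\hat q_t+r(u_t,0)$, for unit vectors $u_t$ chosen below.

Divide the exponentiated logits of query $t$ by $e^\beta$, and let $\alpha\to0$ and $\beta\to\infty$. Tokens in group $t$ have limiting weights $e^{r\langle u_t,z_i\rangle}$. Tokens in another group $t'$ have weight at most $e^{r-\beta(1-\langle f_t,f_{t'}\rangle)}\to0$. Each background weight tends to zero, while their sum tends to $We^{-r\langle u_t,\mathbf e\rangle}$.

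The importance of a copy of $z_i$ in group $t$ therefore tends to

$$
s^*_{t,i}=\frac1T\cdot
\frac{e^{r\langle u_t,z_i\rangle}}{m\sum_je^{r\langle u_t,z_j\rangle}+We^{-r\langle u_t,\mathbf e\rangle}},
\tag{10}
$$

and each background importance tends to zero. The convergence is uniform over tokens and over the choice of the $u_t$.

Changing every importance by at most $\delta$ changes the regret by at most $(m+C)\delta$. It thus suffices to bound the regret under (10). We do so for arbitrary expected counts $X_{t,i}\ge0$ of retained copies with $\sum_{t,i}X_{t,i}\le C$.

**Part (b).** Apply Proposition 1 and Lemma 3 in dimension $d-2$ to obtain $\lfloor\Gamma_{d-2}\rfloor+1$ unit vectors whose kernel row sums are at most $2$. Choose $\mathbf e$ so that at least half of them have $\langle\mathbf e,z_i\rangle\ge0$, and discard the others. The number remaining is

$$
N\ge\Gamma_{d-2}/2\ge\Gamma/4.
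$$

Set $W=me^r$ and $T=\lceil4\lambda/N\rceil$. By averaging, some pair $(t,i)$ satisfies

$$
\sum_jX_{t,j}G(z_i,z_j)\le\frac{2C}{TN}\le\frac m2.
$$

Choose $u_t=z_i$, and $u_{t'}=-\mathbf e$ for all $t'\ne t$.

For group $t$, the second denominator in (10) is at most $2me^r+me^r$. The mass of the $m$ copies of $z_i$ exceeds the expected retained mass of this group by at least

$$
\frac1T\cdot\frac{(m-m/2)e^r}{3me^r}=\frac1{6T}.
$$

Every token in another group has importance at most $1/(Tme^{2r})$. The rule gains at most $\lambda e^{-2r}/T\le1/(12T)$ from these groups. Its limiting regret is thus at least $1/(12T)$.

Since $T\le1+16\lambda/\Gamma\le17\max\{1,\lambda/\Gamma\}$, this is at least $\frac1{204}\min\{1,\Gamma/\lambda\}$. Sufficiently small $\alpha$ and large $\beta$ give the constant $1/250$.

**Part (c).** An error of norm at most $r$ changes the numerator and the denominator of $a_j$ by factors in $[e^{-r},e^r]$. Hence $e^{-2r}\hat s_j\le s_j\le e^{2r}\hat s_j$. Assume $n>C$, and scale both vectors so that the $C$th largest entry of $\hat s$ is $e^{-2r}$. Dropped entries of $s$ are then at most $1$, and retained entries are at least $e^{-4r}$. Lemma 1 applies when $C\ge e^{4r}m$.

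Conversely, suppose $C<e^{4r}m$. Choose $T$ large enough that

$$
(m-C/T)e^{2r}>Ce^{-2r}.
$$

Use the construction with $N=1$ and $z_1=\mathbf e$. Some group $t$ has $X_{t,1}\le C/T$. Set $u_t=\mathbf e$, and $u_{t'}=-\mathbf e$ for all $t'\ne t$. By (10), the limiting regret is at least

$$
\frac1{TW}\left[(m-C/T)\,\frac{We^r}{me^r+We^{-r}}-Ce^{-2r}\right].
$$

The inner fraction tends to $e^{2r}$ as $W\to\infty$, so this is positive for large $W$. Fix such a $W$, and then choose $\alpha$ small and $\beta$ large. $\square$

### B.6 Proof of Theorem 5

Assume $n>C$, and consider

$$
J(S)=\sum_{j\in S}\langle\hat q,k_j\rangle+\frac r2\sum_{j\in S}\|k_j-\bar k\|^2,
$$

where $\bar k$ is the mean over $S$. Replacing $j$ by $i$ moves the mean by $(k_i-k_j)/C$. By the variance decomposition, $J$ changes by

$$
g_i-g_j-\frac r{2C}\|k_i-k_j\|^2\ge g_i-g_j-\frac{2r}C.
$$

Each swap thus increases $J$ by more than $r/C$. The initial set maximizes the first term of $J$, and the second term always lies in $[0,rC/2]$. There are therefore at most $C^2/2$ swaps. Recomputing the scores takes $O(nd)$ operations.

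At termination, let $g^*=\max_{i\notin S}g_i$. Every retained token has $g_j\ge g^*-3r/C$. For a true query $\hat q+ru$, completing the square shows that attention is proportional to

$$
w_j=\exp\Bigl(g_j-g^*-\frac r2\|k_j-\bar k-u\|^2\Bigr).
$$

Dropped tokens have $w_j\le1$. Moreover,

$$
\frac1C\sum_{j\in S}\|k_j-\bar k-u\|^2=\frac1C\sum_{j\in S}\|k_j-\bar k\|^2+\|u\|^2\le2.
$$

Jensen's inequality now gives

$$
\sum_{j\in S}\min(w_j,1)
\ge e^{-3r/C}\sum_{j\in S}e^{-r\|k_j-\bar k-u\|^2/2}
\ge Ce^{-3r/C}e^{-r}
\ge(C-3r)e^{-r}\ge m.
$$

Lemma 1 completes the proof. $\square$

### B.7 Proofs of the Corollaries

**Corollary 1.** The fixed-point argument in Appendix B.2 does not need $m$ to be an integer. Apply it with $m'=e^\gamma m/(1-\gamma)$, so that $\sum_jx_j\le\Gamma m'$. If all $x_j=1$, keep everything. Otherwise (9) holds with $m'$.

In that case, put each $j$ in $S$ independently with probability $x_j$, and define

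$$
\phi_j(u)=\frac{v_j(u)}{\max_iv_i(u)}\in(0,1].
$$

Then $\mathbb E\sum_{j\in S}\phi_j(u)\ge m'$ for each $u\in B$, and $\ln\phi_j$ is $2r$-Lipschitz.

Take a $\gamma/(2r)$-net of $B$ with at most $(1+4r/\gamma)^d$ points. By Chernoff's bounds, each of the following events has probability at most $e^{-\gamma^2m/3}$:

- $\sum_{j\in S}\phi_j(u)<(1-\gamma)m'$ at a given net point $u$;
- $|S|>(1+\gamma)\Gamma m'$.

By the assumption on $m$, their total probability is at most

$$
\frac{1+(1+4r/\gamma)^d}{(3+4r/\gamma)^d}<1.
$$

Fix an outcome that avoids all of them. It has $|S|\le(1+\gamma)\Gamma m'\le e^{4\gamma}\Gamma m$, and the Lipschitz bound gives $\sum_{j\in S}\phi_j(u)\ge m$ throughout $B$. The set $S$ also contains every $j$ with $v_j\ne w_j$. For every $u\in B$, therefore,

$$
\sum_{j\in S}w_j(u)\ge m\max_iv_i(u)+\sum_j\bigl(w_j(u)-v_j(u)\bigr)\ge\operatorname{top}_m(w(u)).\qquad\square
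$$

**Corollary 2.** The upper bounds in Appendices B.2, B.4 and B.5(a) use only the compactness of $B$ and Lemma 2. They hold for any compact convex $\Omega$ that contains the keys and the scaled errors. Inequality (5) was proved in Appendix B.1. $\square$
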